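\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal-Diversity Distributed Learning:\\ Minimax Rates and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax excess risk of divide-and-conquer learning for smooth, strongly convex problems when the local learners are arbitrary. With $m$ machines, $n$ samples per machine, dimension $d$, and diversity at most $\Delta\gtrsim1/n$ among the local estimates, the rate is
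$\frac1n\cdot\frac{d}{d+\log\min\{m,n\Delta\}}$
whenever $\log m\lesssim n/\log n$. So diversity is both necessary and sufficient for averaging to beat a single machine, and the gain is logarithmic. For risks with a Lipschitz Hessian in fixed dimension, averaging can attain the centralized rate on $N$ samples if and only if $m=\mathcal O(\sqrt N\log N)$. A polynomial-time algorithm attains these rates. The lower bound extends to symmetric one-shot protocols in which the server sees only a sum of messages of subexponential length, as in secure aggregation.
\end{abstract}

\section{Introduction}
Large data sets are often stored on many machines, and communication between them is expensive. The cheapest way to learn from such data is to train one model per machine and average the results. This divide-and-conquer strategy has been analyzed for parametric models \cite{zdw,dane} and for kernel methods \cite{zdwk,lgz}.

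Let $N=mn$ samples be drawn independently from a distribution $\PP$ and split into sets $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. The goal is to approach the minimizer $f_\ast$ of
\[
R(f)=\E_z[\nu(f,z)],\qquad \nu(f,z)=\ell(f,z)+r(f),
\]
where $\ell$ is a loss and $r$ a regularizer. Machine $i$ computes $\hat f_i$ from $\mathcal S_i$, and the server returns
\[
\bar f=\frac1m\sum_{i=1}^m\hat f_i .
\]

When the $\hat f_i$ are empirical risk minimizers (ERMs) and the Hessians are Lipschitz, Zhang, Duchi and Wainwright \cite{zdw} proved that, in fixed dimension,
\[
\E\|\bar f-f_\ast\|^2=\mathcal O\Big(\frac1N+\frac1{n^2}\Big).
\]
This is the centralized rate for $m\lesssim\sqrt N$. Liu, Li and Wang \cite{llw} dropped the condition on the Hessians. For local ERMs and an $\eta$-strongly convex risk, they gave a bound of the form
\begin{equation}\label{eq:llw}
R(\bar f)-R(f_\ast)\le\tilde{\mathcal O}\Big(\frac{H_\ast}{n}+\frac1{n^2}\Big)-\Delta_{\bar f},
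\qquad
\Delta_{\bar f}=\frac{\eta}{4m^2}\sum_{i\ne j}\|\hat f_i-\hat f_j\|^2,
\end{equation}
where $H_\ast=\E\,\ell(f_\ast,z)$. They proposed to change the local learners so as to increase the \emph{diversity} $\Delta_{\bar f}$. Once the learners are changed, however, \eqref{eq:llw} no longer applies. This leaves the question behind their proposal: if the local learners can be chosen freely, how much accuracy can diversity buy?

We make three contributions. First, we answer this question. When only the gradients are Lipschitz and the expected diversity is at most $\Delta$, the minimax excess risk of averaging is
\begin{equation}\label{eq:intro}
\Theta\Big(\frac1n\cdot\frac{d}{d+\log\min\{m,n\Delta\}}\Big),
\end{equation}
unless $m$ is nearly exponential in $n$. We also find the rate for H\"older Hessians. For Lipschitz Hessians and fixed $d$ it is $\frac1N+\frac1{(n\log m)^2}$, so the true limit on the number of machines is $\sqrt N\log N$.

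Second, we show that the logarithm is not specific to plain averaging. It persists when the server receives only the sum of the messages in a commutative semigroup. A server that reads the messages one by one can gain a power of $m$ in fixed dimension \cite{ssg}. Hence the two kinds of server are exponentially far apart in the benefit they draw from additional machines.

Third, we give an optimal-diversity distributed learning algorithm (ODD) that attains the rates. Each machine moves its estimate in a random direction by a large signed amount. On average, these moves correct the bias that all machines share.

Section II states the rates and compares them with earlier work. Section III presents the algorithm, and Section IV concludes. The proofs are collected in Section V.

\section{Minimax Analysis of Distributed Learning}
\subsection{Assumptions}
The hypothesis space $\mathcal H$ is a separable Hilbert space of dimension $1\le d\le\infty$, with orthonormal basis $e_1,e_2,\dots$. Fix $\kappa\ge2$ and $\alpha\in[0,1]$.

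\begin{assumption}\label{a1}
For every $z$, the function $\nu(\cdot,z)$ is convex and has a $\kappa$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a2}
The risk $R$ is $1$-strongly convex.
\end{assumption}
\begin{assumption}\label{a3}
$\|f_\ast\|\le1$, and $\|\nabla\nu(f_\ast,z)\|\le1$ almost surely.
\end{assumption}
\begin{assumption}\label{a4}
If $\alpha>0$, then $R$ is twice differentiable and $\|\nabla^2R(f)-\nabla^2R(f')\|_{\rm op}\le\kappa\|f-f'\|^\alpha$. If $\alpha=0$, nothing further is assumed.
\end{assumption}

The unit constants are a normalization. Suppose the strong convexity parameter is $\eta$, and $M$ bounds both $\|\nabla\nu(f_\ast,z)\|$ and $\eta\|f_\ast\|$. Then the results apply after rescaling, with risks and diversities measured in units of $M^2/\eta$. The case $\alpha=0$ is the smoothness level of \cite{llw}, and $\alpha=1$ is that of \cite{zdw}.

Let $\mathcal P_\alpha$ be the class of problems $(\nu,\PP)$ that satisfy Assumptions \ref{a1}--\ref{a4}. Machine $i$ observes the functions $\nu(\cdot,z)$ for $z\in\mathcal S_i$. Throughout, $m\ge2$ and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

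\subsection{Optimal Rate of Distributed Learning}
In an \emph{averaging scheme}, $\hat f_i\in\mathcal H$ is any measurable function of the data of machine $i$, private randomness, and a public random seed $U$. The output is $\bar f$. Different machines may use different rules, and computation is unlimited. Define
\[
\mathcal E(\Delta)=\inf\ \sup_{\mathcal P_\alpha}\ \E\big[R(\bar f)-R(f_\ast)\big],
\]
where the infimum is over the schemes that satisfy $\E\Delta_{\bar f}\le\Delta$ on all of $\mathcal P_\alpha$. Put
\[
\Phi(x)=\Big(\frac1n\cdot\frac d{d+x}\Big)^{1+\alpha},
\]
with $d/(d+x)=1$ when $d=\infty$.

\begin{theorem}\label{thm:main}
Let $C/n\le\Delta\le\infty$ and $\Lambda=\log\min\{m,\,n^{1+\alpha}\Delta\}$. For all $n,m,d$,
\[
c\Big[\frac1N+\Phi(\Lambda\wedge n)\Big]\ \le\ \mathcal E(\Delta)\ \le\ C\Big[\frac1N+\Phi\Big(\Lambda\wedge\frac n{\log(en)}\Big)\Big].
\]
In particular, $\mathcal E(\Delta)\asymp\frac1N+\Phi(\Lambda)$ whenever $\Lambda\le n/\log(en)$.
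\end{theorem}

Outside the last range, $m$ is nearly exponential in $n$. There the two bounds differ by at most a factor $C\log^{1+\alpha}(en)$, and we do not close this gap. The lower bound holds even if the learners know $\ell$ and $r$ in advance.

Taking $\alpha=0$ gives \eqref{eq:intro}, which can be restated as follows.

\begin{corollary}\label{cor:div}
Let $\alpha=0$ and $C\le\gamma\le cn/(d\log(en))$. Averaging can reach worst-case excess risk $1/(\gamma n)$ if $\min\{m,n\Delta\}\ge e^{Cd\gamma}$. It can do so only if $\min\{m,n\Delta\}\ge e^{cd\gamma}$.
\end{corollary}

Strong convexity gives $\Delta_{\bar f}=\frac1{2m}\sum_i\|\hat f_i-\bar f\|^2\le\frac1m\sum_i[R(\hat f_i)-R(f_\ast)]$. So for $\alpha=0$, local learners that each achieve the optimal rate $\mathcal O(1/n)$ gain only a constant factor from averaging. A better average requires individually worse estimates.

Next we allow more general servers. A \emph{$B$-bit merge protocol}, $B\ge1$, uses a commutative semigroup with at most $2^B$ elements. Every machine applies the same randomized encoder to its observed functions and the seed $U$, and obtains an element of the semigroup. The server sees only $U$ and the sum of the $m$ elements, and it outputs any $\hat f\in\mathcal H$. As in \cite{ssg}, the functions $\nu(\cdot,z)$ are the data, so the server does not know them in advance.

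This model includes modular sums as used in secure aggregation \cite{secagg}, and linear sketches. It also includes averages with data-dependent scalar or matrix weights, computed in fixed-point arithmetic.

\begin{theorem}\label{thm:merge}
Every $B$-bit merge protocol satisfies
\[
\sup_{\mathcal P_\alpha}\E\big[R(\hat f)-R(f_\ast)\big]\ge
c\Big[\frac1N+\Phi(n\wedge\log m)\,\big(B\log_2(2m)\big)^{-\frac{2(1+\alpha)}{d\wedge n}}\Big].
\]
If $\log m\le n/\log(en)$ and $Cd\log(Nd)\le B\le2^{d\wedge n}/\log_2(2m)$, then the minimax excess risk of $B$-bit merge protocols is of order $\frac1N+\Phi(\log m)$, and a quantized averaging scheme attains it.
\end{theorem}

\subsection{Linear Space}
Let $\mathcal H=\mathbb R^d$ and fix $\alpha\in(0,1]$. Solving $\Phi(\Lambda)\lesssim1/N$ in Theorem \ref{thm:main} gives the largest admissible number of machines.

\begin{corollary}\label{cor:machines}
Some averaging scheme has excess risk $\mathcal O(1/N)$ on $\mathcal P_\alpha$ if and only if
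\[
m=\mathcal O\Big(N^{\frac\alpha{1+\alpha}}\Big(1+\frac{\log N}d\Big)\Big),
\]
with constants that may depend on $\alpha$. Diversity $\Delta=C/n$ suffices.
\end{corollary}

Necessity follows from $\Lambda\le\log N$. For sufficiency, the bound $\Phi\le n^{-(1+\alpha)}$ covers $m\le N^{\alpha/(1+\alpha)}$. In the rest of the range, both $m$ and $n^\alpha$ are at least fixed powers of $N$, so $\Lambda\asymp\log N$.

\subsection{Infinite-Dimensional Hilbert Space}
If $d\ge n$, and in particular if $\mathcal H$ is an infinite-dimensional reproducing kernel Hilbert space, Theorem \ref{thm:main} gives
\[
\mathcal E(\Delta)\asymp\frac1N+\frac1{n^{1+\alpha}}
\]
for every $m$ and every $\Delta\ge C/n$. Here extra diversity does not improve the worst-case rate. For $\alpha=0$, no number of machines improves on the rate of one machine. This is a statement about general losses. The positive results for kernel ridge regression \cite{zdwk,lgz} use its quadratic structure.

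\subsection{Comparison with Related Work}
The lower bounds for averaging in \cite{zdw,dane} concern specific learners. The average of ERMs can fail without second-order smoothness \cite[Appendix A]{zdw}, or when the strong convexity parameter is of order $n^{-1/2}$ \cite{dane}. Theorem \ref{thm:main} covers all local learners, with condition number $2$. The one-round lower bound of \cite{as} covers all protocols with $o(d^2)$ bits, but its instances do not arise from i.i.d.\ samples.

Among upper bounds, we know of none below order $1/n$ for averaging at $\alpha=0$, and none below $1/N+1/n^2$ at $\alpha=1$. The subsampling correction of \cite{zdw} needs a further derivative. The recent analysis of weighted averaging in \cite{tjs} takes the order of the local bias as given. Multilevel estimators \cite{asi} have small bias and a small \emph{expected} sample size, but they occasionally need many more samples than a machine holds.

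The closest result is due to Salehkaleybar, Sharifnassab and Golestani \cite{ssg}. For $\alpha=0$, fixed $d$, and a server that reads all $m$ messages of $B$ bits, they found the minimax squared error
\[
\tilde\Theta\Big(\frac1N+\frac1{n\,(mB)^{2/d}}\Big).
\]
Theorem \ref{thm:merge} shows that when messages are merged, at most a power of $\log m$ remains of the gain $m^{2/d}$.

Logarithmic gains from bias correction are familiar in the estimation of nonsmooth functionals \cite{lns,cailow}, and our lower bound uses the moment matching method of that literature. Bumps placed on a packing are used for smooth functionals in \cite{kz}, and general bias--variance inequalities are developed in \cite{dsh}. Merge protocols are a version of the model of \cite{mud}. The proof of Theorem \ref{thm:merge} shares with \cite{ssg} the idea that the messages must describe the loss at many points at once.

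\section{Optimal-Diversity Distributed Learning (ODD)}
\subsection{The Algorithm}
We write SGD for the iteration
\[
w_{t_0}=0,\qquad w_{t+1}=w_t-\tfrac4t\nabla\nu(w_t,z_t),\qquad t_0=\lceil64\kappa^2\rceil,
\]
which uses each sample once and returns its last iterate. When $d\gtrsim\Lambda$, averaging SGD is already optimal. Otherwise we use Algorithm \ref{alg}, whose parameter $\gamma\ge1$ sets the diversity. Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, so that $v_d\le(2\pi e/d)^{d/2}$. Put
\[
q=\lfloor n/6\rfloor,\qquad k=d\gamma,\qquad \rho=\sqrt{\gamma/n},\qquad T=\sqrt{nkd},
\]
and let $\clip$ be the projection of $\mathbb R$ onto $[-q/6,q/6]$. Note that $\rho T=k$.

\begin{algorithm}[h]
\caption{Optimal-Diversity Distributed Learning (\texttt{ODD})}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Each machine $i$} forms disjoint batches $\mathcal B_1,\dots,\mathcal B_6\subset\mathcal S_i$ of size $q$ and runs lines 2--8 with private randomness.
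\STATE Run SGD on $\mathcal B_1$, project the result onto the unit ball, and add a uniform vector from the ball of radius $n^{-1/2}$. Call this point $f_0$, and write $g_z=\nabla\nu(f_0,z)$.
\STATE Let $\hat{\mathbf H}=\frac1q\sum_{z\in\mathcal B_2}\nabla^2\nu(f_0,z)$. Set $\mathbf A=\hat{\mathbf H}^{-1}$ if $\hat{\mathbf H}\succeq\frac12\mathbf I$, and $\mathbf A=0$ otherwise. Define $\Psi(f)=f-\frac1q\mathbf A\sum_{z\in\mathcal B_3}\nabla\nu(f,z)$.
\STATE Let $\Gamma=\frac1d\mathbf I+\frac1q\sum_{z\in\mathcal B_4}g_zg_z^{\rm T}$. Let $a(\omega)$ be the positive multiple of $\big(1-\frac{\omega^{\rm T}\Gamma\omega}{nk}\big)_+$ with $\int a^2=1$.
\STATE Independently draw $f_1$ uniformly from $\{\|f-f_0\|\le\rho\}$, $\omega$ and $\omega'$ uniformly from $\{\|\omega\|\le T\}$, and $p\sim\mathrm{Poisson}(q/2)$.
\STATE With $z_1,\dots,z_d$ the first samples of $\mathcal B_5$, let $J=\det\big[\nabla^2\nu(f_1,z_1)e_1,\dots,\nabla^2\nu(f_1,z_d)e_d\big]$.
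\STATE If $p>q$, let $\Pi=0$. Otherwise let $\Pi=\prod_z\big(1+\frac{2\mathrm i}q\varphi(z)\big)$ over the first $p$ samples of $\mathcal B_6$, where $\mathrm i=\sqrt{-1}$ and
\[
\varphi(z)=\langle\omega-\omega',\nabla\nu(f_1,z)-g_z\rangle+\clip\langle\omega,g_z\rangle-\clip\langle\omega',g_z\rangle .
\]
\STATE Let $W=(2\pi)^{-d}v_d^3\rho^dT^{2d}\,a(\omega)a(\omega')\,J\operatorname{Re}\Pi$, and send
\[
\hat f_i=\Psi(f_0)+W\big(\Psi(f_1)-\Psi(f_0)\big).
\]
\STATE \emph{The server} outputs $\bar f=\frac1m\sum_i\hat f_i$.
\end{algorithmic}
\end{algorithm}

The Hessians in the algorithm exist almost surely. Indeed, by the theorems of Rademacher and Fubini, for almost every $f$ the matrix $\nabla^2\nu(f,z)$ exists for almost every $z$. Its mean is $\nabla^2R(f)$ by dominated convergence. Both $f_0$ and $f_1$ have densities and are independent of $\mathcal B_2$ and $\mathcal B_5$.

\begin{theorem}\label{thm:alg}
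There are $c_0,C_0>0$, depending only on $\kappa$, with the following property. If $\gamma\ge1$ and $d\gamma\le c_0n/\log(en)$, then on all of $\mathcal P_\alpha$,
\[
\|\E\hat f_i-f_\ast\|^2\le\frac{C_0}{(\gamma n)^{1+\alpha}},\qquad
\E\|\hat f_i-f_\ast\|^2\le\frac{C_0}n+\frac{e^{C_0d\gamma}}{n^{1+\alpha}} .
\]
\end{theorem}

Each machine thus obtains the bias guarantee that SGD would have on $\gamma n$ samples, and pays for it in variance.

\begin{remark}
The weight $W$ combines several known devices: deconvolution kernels \cite{sc}, multivariate Jackson kernels \cite{ns}, and the Poisson estimator of an exponential \cite{bprf}. Determinants were used as averaging weights, for a different purpose, in \cite{dm}. The clipping of phases is borrowed from quantum mean estimation \cite{chj}.
\end{remark}

\subsection{Complexity}
Each machine evaluates $\mathcal O(n)$ gradients and Hessians and performs $\mathcal O(nd^2+d^3)$ further operations. It sends one vector of $\mathbb R^d$, once. The server performs $\mathcal O(md)$ operations.

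\section{Conclusion}
We found the trade-off between the risk of an averaged model and the diversity of its members. It confirms the principle proposed in \cite{llw} that more diversity permits a smaller risk, and shows that the price is exponential. For short messages and all but very small dimensions, no symmetric way of summing messages does better. The constants of ODD depend on $\kappa$ and are not tuned, and we make no claim about its practical performance. The sharp dependence on $\kappa$ remains open.

\section{Proof}
\subsection{The Key Idea}
For i.i.d.\ local estimates with variance $V=\E\|\hat f_1-\E\hat f_1\|^2$,
\begin{equation}\label{eq:bv}
\E\|\bar f-f_\ast\|^2=\|\E\hat f_1-f_\ast\|^2+\frac Vm,\qquad \E\Delta_{\bar f}=\frac{m-1}{2m}V .
\end{equation}
Also $\frac12\|f-f_\ast\|^2\le R(f)-R(f_\ast)\le\frac\kappa2\|f-f_\ast\|^2$. So the task is to find the least bias that is compatible with a given variance.

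For the lower bounds we use a $d$-parameter family of distributions. On this family, the mean of an estimator with variance about $e^k$ is close to a polynomial of degree $k$. The minimizer can oscillate faster than such polynomials can follow.

For the upper bound, let $f^u$ be the solution of $\nabla R(f)=u$. For a probability density $K$ concentrated near $0$, a change of variables gives
\[
\int f\,K(\nabla R(f))\det\nabla^2R(f)\,df=\int f^uK(u)\,du\approx f_\ast .
\]
We choose $K$ narrower than the sampling noise $n^{-1/2}$, in such a way that $K(\nabla R(f))$ still has a nearly unbiased estimator.

We will use the following notation. Let $\mathbf H=\nabla^2R(f_\ast)$ if $\alpha>0$, and $\mathbf H=\mathbf I$ if $\alpha=0$. Then $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$. For $f,f'$ within distance $t$ of $f_\ast$,
\begin{equation}\label{eq:taylor}
\|\nabla R(f)-\nabla R(f')-\mathbf H(f-f')\|\le\kappa t^\alpha\|f-f'\| .
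\end{equation}
For $\alpha=0$ this holds because $R-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth.

\subsection{Proof of Theorem \ref{thm:main}}
We use Theorem \ref{thm:alg} and two lemmas, all proved later in this section.

\begin{lemma}\label{lem:sgd}
For any $d\le\infty$, the output $w$ of SGD on $n$ samples satisfies $\E\|w-f_\ast\|^4\le Cn^{-2}$ and $\|\E w-f_\ast\|^2\le Cn^{-(1+\alpha)}$.
\end{lemma}

The second lemma provides the hard problems. Let $d_0=d\wedge n$. In the lower bounds, $k$ denotes an integer with $d_0\le k\le n$, and we put
\[
a_0=\frac1{16}\sqrt{\frac kn},\qquad D=\binom{2k+d_0}{d_0}.
\]
Let $\PP_0$ give mass $\frac12$ to $z=0$ and mass $\frac1{2d_0}$ to each of $e_1,\dots,e_{d_0}$. For $\theta\in[-a_0,a_0]^{d_0}$, let $\PP_\theta$ have density $1+y_\theta$ with respect to $\PP_0$, where
\[
y_\theta(e_l)=\theta_l,\qquad y_\theta(0)=-\frac1{d_0}\sum_l\theta_l .
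\]
Put $\mu_\theta=\frac13\E_\theta z=\frac1{6d_0}\sum_l(1+\theta_l)e_l$.

The likelihood ratio of $t\le16n$ samples is $\mathcal L_\theta=\sum_{I\subset\{1,\dots,t\}}\prod_{j\in I}y_\theta(z_j)$. Write $\mathcal L_\theta=\mathcal L'_\theta+\mathcal L''_\theta$, where $\mathcal L'_\theta$ collects the terms with $|I|\le k$. The terms are orthogonal under $\PP_0$, and $|y_\theta|\le a_0$. Therefore
\begin{equation}\label{eq:tail}
\E_0\mathcal L_\theta^2\le e^{k/16},\qquad \E_0\mathcal L''_\theta=0,\qquad
\E_0(\mathcal L''_\theta)^2\le\sum_{j>k}\binom tja_0^{2j}\le\sum_{j>k}\Big(\frac{ek}{16j}\Big)^j\le5^{-k}.
\end{equation}

\begin{lemma}\label{lem:hard}
For every $s\ge1$ there are a finite set $\Theta\subset[-a_0,a_0]^{d_0}$ with $0\in\Theta$ and $|\Theta|\ge sD$, a number
\[
\delta\ge c\Big(s^{-1/d_0}\sqrt{\frac{d_0}{nk}}\Big)^{1+\alpha},
\]
and losses $\nu_\sigma$ indexed by $\sigma\in\{\pm1\}^\Theta$, with the following property. For all $\sigma$ and all $\theta\in\Theta$, the problem $(\nu_\sigma,\PP_\theta)$ belongs to $\mathcal P_\alpha$ and has minimizer $\mu_\theta+\sigma_\theta\delta e_1$.
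\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Let $\Lambda'=\Lambda\wedge\frac n{\log(en)}$, $c_1=c_0\wedge\frac1{2C_0}$ and $\gamma=c_1\Lambda'/d$.

If $\gamma<1$, then $\Phi(\Lambda')\ge cn^{-(1+\alpha)}$. Every machine runs SGD, and the claim follows from Lemma \ref{lem:sgd} and \eqref{eq:bv}.

If $\gamma\ge1$, run ODD. By Theorem \ref{thm:alg}, the squared bias is at most $C\Phi(\Lambda')$, and
\[
V\le C_0/n+e^{\Lambda'/2}n^{-(1+\alpha)}\le C_0/n+\Delta .
\]
So $\E\Delta_{\bar f}\le V/2\le\Delta$ once $\Delta\ge C_0/n$. Since $m\ge e^{\Lambda'}$,
\[
V/m\le C_0/N+e^{-\Lambda'/2}n^{-(1+\alpha)}\le C_0/N+C\Phi(\Lambda').
\]
Now apply \eqref{eq:bv}.

\emph{Lower bound.} The term $c/N$ holds even for centralized estimators. To see this, take $\nu(f,z)=\frac12\|f\|^2-\frac z2\langle f,e_1\rangle$ with $z=\pm1$. The problem is then to estimate a Bernoulli mean from $N$ samples.

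For the other term, fix a scheme and let $\mathcal R=\sup_{\mathcal P_\alpha}\E\|\bar f-f_\ast\|^2$. We may assume that $\mathcal R\le n^{-(1+\alpha)}$. Apply Lemma \ref{lem:hard} with $s=2$ and
\[
k=n\wedge\lceil C_1(d_0+\Lambda)\rceil,
\]
where $C_1\ge1$ is a large constant. Considering the cases $d\ge n$ and $d<n$ separately gives
\begin{equation}\label{eq:ratio}
\frac{d_0}k\ge\frac{c\,d}{d+(\Lambda\wedge n)} .
\end{equation}

The size of $\Theta$ exceeds the dimension of the space of polynomials of degree at most $k$ in $\theta$. Hence there are numbers $\lambda_\theta$ with $\sum_\Theta|\lambda_\theta|=1$ that annihilate all these polynomials. Choose $\sigma$ with $\lambda_\theta\sigma_\theta=|\lambda_\theta|$, and use the loss $\nu_\sigma$. Since $\mu_\theta$ is affine in $\theta$,
\begin{equation}\label{eq:osc}
\sum_\theta\lambda_\theta\langle\mu_\theta+\sigma_\theta\delta e_1,e_1\rangle=\delta .
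\end{equation}

Let $X_i=\langle\hat f_i,e_1\rangle$ and $V=\frac1m\sum_i\E\Var_0(X_i\mid U)$. Given $U$, the $X_i$ are independent. It follows that $V\le m\mathcal R$ and $\frac{m-1}{2m}V\le\Delta$, and so
\[
V\le4e^\Lambda n^{-(1+\alpha)} .
\]
The function $\mathcal L'_\theta(\mathcal S_i)$ is a polynomial of degree at most $k$ in $\theta$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_\theta\lambda_\theta\E_\theta[X_i\mid U]\Big|
=\Big|\sum_\theta\lambda_\theta\E_0[X_i\mathcal L''_\theta(\mathcal S_i)\mid U]\Big|
\le5^{-k/2}\sqrt{\Var_0(X_i\mid U)} .
\]
If $k=n$, the left side is zero, because $\mathcal L''_\theta(\mathcal S_i)=0$. Average over $i$ and $U$, and compare with \eqref{eq:osc}. This gives
\[
\delta\le\sqrt{\mathcal R}+\one\{k<n\}\cdot2\cdot5^{-k/2}e^{\Lambda/2}n^{-(1+\alpha)/2}.
\]
If $k<n$, then $k\ge C_1(1+\Lambda)$, so the last term is at most $2(e/5)^{k/2}n^{-(1+\alpha)/2}$. As $\delta\ge ck^{-1}n^{-(1+\alpha)/2}$, this is at most $\delta/2$ when $C_1$ is large. Thus $\mathcal R\ge\delta^2/4$, and \eqref{eq:ratio} finishes the proof.
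\end{proof}

\subsection{Proof of Theorem \ref{thm:merge}}
A nonlinear decoder does not respect signed combinations. We replace them by mixtures with few components.

\begin{lemma}\label{lem:mix}
For every finite $\Theta\subset[-a_0,a_0]^{d_0}$ there are distributions $Q_1,\dots,Q_{D+1}$ on $n$-samples, and probability vectors $\pi_\theta$, such that
\[
\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathrm{TV}\Big(\PP_\theta^n,\ \sum_j\pi_\theta(j)Q_j\Big)\le\one\{k<n\}\cdot6\,(2/3)^k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:merge}]
The term $c/N$ was proved above. Apply Lemma \ref{lem:hard} with $s=16B\log_2(2m)$ and $k=n\wedge\lceil C_1(d_0+\log m)\rceil$. Draw $\sigma$ and $\theta\in\Theta$ independently and uniformly. Let $\hat\sigma_\theta$ be the sign of $\langle\hat f-\mu_\theta,e_1\rangle$, with ties broken arbitrarily. If $\hat\sigma_\theta\ne\sigma_\theta$, the excess risk is at least $\delta^2/2$. We show that this happens with probability at least $1/8$.

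Replace the law of each $\mathcal S_i$ by the mixture of Lemma \ref{lem:mix}. For large $C_1$, this changes every probability by at most $1/8$.

Now build a table from $\sigma$ and $U$, without using $\theta$. For each $j\le D+1$ and each integer $0\le t\le\log_2m$, draw $2^t$ independent $n$-samples from $Q_j$. Encode each of them with the loss $\nu_\sigma$ and fresh private randomness, and store the sum of the encodings. The table has entropy at most
\[
(D+1)B\log_2(2m)\le|\Theta|/8\quad\text{bits}.
\]

Given the table and $U$, the protocol can be simulated for any $\theta$. Draw multinomial counts $(m_j)$ with parameters $(m,\pi_\theta)$. For every $j$, select the entries given by the binary digits of $m_j$, and add all the selected entries. Addition is commutative and associative, and all machines use the same encoder. So, given $(\sigma,U)$, the result has exactly the law of the server's input in the mixture model.

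Let $\epsilon_\theta$ be the probability that $\hat\sigma_\theta\neq\sigma_\theta$ in this simulation, and let $h_2$ be the binary entropy. Fano's inequality and the independence of the signs give
\[
\sum_\theta\big(1-h_2(\epsilon_\theta)\big)\le\sum_\theta I(\sigma_\theta;\text{table}\mid U)\le I(\sigma;\text{table}\mid U)\le|\Theta|/8 .
\]
Since $h_2$ is concave and $h_2(1/4)<7/8$, the mean of the $\epsilon_\theta$ is at least $1/4$. The error probability in the original model is therefore at least $1/8$, and the expected excess risk is at least $\delta^2/16$. Together with \eqref{eq:ratio} for $\Lambda=\log m$, this proves the lower bound.

In the stated range of $B$, the factor involving $B$ is at least $2^{-4}$. For the matching protocol, take the scheme of Theorem \ref{thm:main} with $\Delta=\infty$. It uses one rule on all machines, and $\E\|\hat f_i\|^2\le Cm$. Project each $\hat f_i$ onto the ball of radius $N^3$. This does not increase its variance, and it moves its mean by at most $\E\|\hat f_i\|^2/N^3\le C/N$. Then round the coordinates to multiples of $1/(Nd)$, which moves $\bar f$ by at most $1/N$. The resulting integer vectors can be summed exactly modulo an integer of size $(Nd)^{\mathcal O(1)}$.
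\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
Here $k=d\gamma$ again, and we put $h=(\gamma n)^{-1/2}$. For small $c_0$ we have $q\ge\max\{d,n/12\}$ and $n^{-1}\le h\le n^{-1/2}\le\rho\le1$. For the analysis, extend $\mathcal B_6$ to an infinite i.i.d.\ sequence. Let $\tilde\Pi$ and $\tilde W$ be computed from its first $p$ samples, whatever the value of $p$. Then $W=\tilde W\one\{p\le q\}$.

\begin{lemma}\label{lem:weight}
Under the conditions of Theorem \ref{thm:alg}, the following hold.

(a) $\E[\tilde W^2\mid f_0,f_1]\le e^{Ck}$.

(b) Given $f_0$, there is a probability density $K$ on $\mathbb R^d$ with $\|\int uK(u)\,du\|\le Ch^2$ and $\int\|u\|^2K(u)\,du\le Ch^2$ such that, for every continuous $F$,
\[
\E[\tilde WF(f_1)\mid f_0]=\int\one\{\|f^u-f_0\|\le\rho\}\,F(f^u)\,K(u)\,du .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $\epsilon_0=\|f_0-f_\ast\|$. By construction $\epsilon_0\le3$, and Lemma \ref{lem:sgd} gives $\E\epsilon_0^4\le Cn^{-2}$.

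\emph{The map $\Psi$.} The matrix Chernoff bound \cite{tropp} applies to an average of $q$ i.i.d.\ symmetric $d\times d$ matrices with spectrum in $[0,\kappa]$ and mean $\succeq\mathbf I$. It states that the average has an eigenvalue below $\frac12$ with probability at most $de^{-q/(8\kappa)}$. As $d\le n$, we have $\mathbf A=0$ with probability at most $C/n$, given $f_0$. Otherwise $\mathbf I-\mathbf{AH}=\mathbf A(\hat{\mathbf H}-\mathbf H)$ and $\|\mathbf A\|\le2$.

For a fixed vector $v$, the vector $\hat{\mathbf H}v$ has conditional variance at most $\kappa^2\|v\|^2/q$. Its conditional mean is within $\kappa\epsilon_0^\alpha\|v\|$ of $\mathbf Hv$. Hence
\begin{equation}\label{eq:newton}
\E\big[\|(\mathbf I-\mathbf{AH})v\|^2\mid f_0\big]\le C(\epsilon_0^\alpha+n^{-1/2})^2\|v\|^2 .
\end{equation}

\emph{Second moment.} Let $v=f_1-f_0$. Then
\[
\Psi(f_1)-\Psi(f_0)=(\mathbf I-\mathbf{AH})v-\mathbf A\big[\nabla R(f_1)-\nabla R(f_0)-\mathbf Hv\big]-\mathbf A\xi,
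\]
where $\xi$ is the centered average of $\nabla\nu(f_1,z)-\nabla\nu(f_0,z)$ over $\mathcal B_3$. Its conditional second moment is at most $\kappa^2\rho^2/q$. By \eqref{eq:taylor} and \eqref{eq:newton},
\[
\E\big[\|\Psi(f_1)-\Psi(f_0)\|^2\mid f_0,f_1\big]\le C(\epsilon_0+\rho)^{2\alpha}\rho^2 .
\]
Given $f_0$, the map $\Psi$ is independent of $(\tilde W,f_1)$. So Lemma \ref{lem:weight}(a) shows that $Y=\tilde W(\Psi(f_1)-\Psi(f_0))$ satisfies
\begin{equation}\label{eq:Y}
\E\|Y\|^2\le Ce^{Ck}\rho^{2+2\alpha}\le e^{C'k}n^{-(1+\alpha)} .
\end{equation}
Also $\E\|\Psi(f_0)-f_\ast\|^2\le C(\E\epsilon_0^2+1/q)\le C/n$. Since $\hat f_i=\Psi(f_0)+Y\one\{p\le q\}$, the second claim follows.

\emph{Bias.} The Poisson tail bound gives $\Pr(p>q)\le e^{-q/6}$. By \eqref{eq:Y} and the Cauchy--Schwarz inequality, for small $c_0$,
\[
\|\E[Y\one\{p>q\}]\|\le e^{C'k/2-q/12}\le Cn^{-2}\le Ch^{1+\alpha}.
\]
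It remains to bound the bias of $\Psi(f_0)+Y$.

Put $\bar{\mathbf A}=\E[\mathbf A\mid f_0]$ and $\psi(f)=\E[\Psi(f)\mid f_0]-f_\ast=f-f_\ast-\bar{\mathbf A}\nabla R(f)$. Strong convexity gives $\|f^u-f_\ast\|\le\|u\|$. Let $\mathbf Q=(\mathbf I-\bar{\mathbf A}\mathbf H)\mathbf H^{-1}$. From \eqref{eq:taylor} and \eqref{eq:newton},
\begin{equation}\label{eq:psi}
\|\psi(f^u)-\mathbf Qu\|\le\kappa\|u\|^{1+\alpha},\qquad\|\mathbf Q\|\le C(\epsilon_0^\alpha+n^{-1/2}).
\end{equation}
Let $u$ have conditional density $K$ given $f_0$. Lemma \ref{lem:weight}(b), with $F=\psi-\psi(f_0)$, yields
\[
\E[\Psi(f_0)+Y]-f_\ast=\E\psi(f^u)+\E\big[\one\{\|f^u-f_0\|>\rho\}\,(\psi(f_0)-\psi(f^u))\big].
\]
The first term has norm at most $Ch^2+\kappa\E\|u\|^{1+\alpha}\le Ch^{1+\alpha}$.

On the event in the second term, $t=\max\{\epsilon_0,\|u\|\}$ exceeds $\rho/2$, so $\|\mathbf Q\|\le Ct^\alpha$. Apply \eqref{eq:psi} at $u$ and at $\nabla R(f_0)$, whose norm is at most $\kappa\epsilon_0$. This gives $\|\psi(f_0)\|+\|\psi(f^u)\|\le Ct^{1+\alpha}$. Finally,
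\[
\E\big[t^{1+\alpha}\one\{t>\rho/2\}\big]\le\E\|u\|^{1+\alpha}+(2/\rho)^{1+\alpha}\E\epsilon_0^{2+2\alpha}\le Ch^{1+\alpha},
\]
because $1/(n\rho)=h$. The bias is therefore at most $Ch^{1+\alpha}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sgd}}
\begin{proof}
The argument is standard; compare \cite{bm}. Let $\beta=4/t\le1/(16\kappa^2)$, $x=\|w_t-f_\ast\|$ and $g=\nabla\nu(w_t,z_t)$, so that $\|g\|\le1+\kappa x$. Expanding the norm gives
\[
\|w_{t+1}-f_\ast\|^4\le x^4-4\beta x^2\langle g,w_t-f_\ast\rangle+8\beta^2x^2\|g\|^2+3\beta^4\|g\|^4 .
\]
Given $w_t$, the mean of the right side is at most
\[
(1-4\beta)x^4+16\beta^2x^2(1+\kappa^2x^2)+24\beta^4(1+\kappa^4x^4)\le(1-\beta)x^4+88\beta^3,
\]
where we used $16\beta^2x^2\le\beta x^4+64\beta^3$.

Suppose a sequence satisfies $b_{t_0}\le1$ and $b_{t+1}\le(1-4/t)b_t+Ct^{-1-s}$ with $0<s\le2$. Then $b_t\le C't^{-s}$ by induction, because $(t+1)^{-s}\ge t^{-s}(1-2/t)$. Taking $s=2$ proves the first claim.

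For $b_t=\|\E w_t-f_\ast\|$, inequality \eqref{eq:taylor} and $\|\mathbf I-\beta\mathbf H\|\le1-\beta$ give $b_{t+1}\le(1-\beta)b_t+\beta\kappa\E x^{1+\alpha}$. Taking $s=(1+\alpha)/2$ proves the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}
\begin{proof}
The points $\mu_\theta$ fill a $d_0$-dimensional cube of side $a_0/(3d_0)$. Let $\varepsilon=\frac1{2000}s^{-1/d_0}\sqrt{d_0/(nk)}$. Choose a maximal set $\Theta\ni0$ whose points $\mu_\theta$ are at least $\varepsilon$ apart. The balls of radius $\varepsilon$ around these points cover the cube, so
\[
|\Theta|\ge\frac{(a_0/(3d_0))^{d_0}}{v_{d_0}\varepsilon^{d_0}}\ge\Big(\frac{a_0}{13\varepsilon\sqrt{d_0}}\Big)^{d_0}\ge s\Big(\frac{9k}{d_0}\Big)^{d_0}\ge sD .
\]

Fix a smooth function $\chi$ that equals $1$ on $[0,\frac1{16}]$ and $0$ on $[\frac15,\infty)$. Let $\phi(v)=-\frac32\langle v,e_1\rangle\chi(\|v\|^2)$. Its first three derivatives are bounded in operator norm by an absolute constant. For a small absolute constant $\beta>0$, define $\nu_\sigma(f,z)=-\frac12\langle f,z\rangle+r_\sigma(f)$, where
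\[
r_\sigma(f)=\frac34\|f\|^2+\beta\varepsilon^{2+\alpha}\sum_{\theta\in\Theta}\sigma_\theta\,\phi\Big(\frac{f-\mu_\theta}\varepsilon\Big).
\]
The bumps have disjoint supports. The second term therefore has second derivative at most $C\beta\varepsilon^\alpha$ and third derivative at most $C\beta\varepsilon^{\alpha-1}$, with $C$ absolute. Over a distance $t$, its Hessian changes by at most $\min\{2C\beta\varepsilon^\alpha,C\beta\varepsilon^{\alpha-1}t\}\le2C\beta t^\alpha$. For small $\beta$ we get $\mathbf I\preceq\nabla^2r_\sigma\preceq2\mathbf I$, and Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold.

Let $\delta=\beta\varepsilon^{1+\alpha}<\varepsilon/4$. Under $\PP_\theta$, for $\|f-\mu_\theta\|<\varepsilon/4$,
\[
\nabla R(f)=\tfrac32\,(f-\mu_\theta-\sigma_\theta\delta e_1).
\]
This identifies the minimizer, which has norm at most $1$. Finally, $\nabla\nu_\sigma(f_\ast,z)=\frac12(\E_\theta z-z)$ has norm at most $1$, so Assumption \ref{a3} holds.
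\end{proof}

\subsection{Proof of Lemma \ref{lem:mix}}
\begin{proof}
Given its histogram, a sample has a law that does not depend on $\theta$. If $k=n$, there are $\binom{n+d_0}{d_0}\le D$ histograms, and these conditional laws give an exact mixture.

Let $k<n$. Draw $16n$ samples. Let $\xi\in\mathbb Z^{d_0}$ count the occurrences of $e_1,\dots,e_{d_0}$ among them, and let $S$ be the first $n$ samples. Let $Q_\xi$ be the law of $S$ given $\xi$, which does not depend on $\theta$. Let $\mathsf m$ be the law of $\xi$ under $\PP_0$, and put $G(\xi,S)=Q_\xi(S)/\PP_0^n(S)$. The likelihood ratio $\mathcal L_\theta$ of the $16n$ samples is a function of $\xi$, and
\begin{equation}\label{eq:exact}
\PP_\theta^n=\int\mathcal L_\theta(\xi)\,Q_\xi\,\mathsf m(d\xi).
\end{equation}
We will replace $\mathsf m$ by a measure with few atoms.

The Hoeffding decomposition splits $L^2(\mathsf m)$ into orthogonal spaces $\mathcal V_j$, $j\ge0$. An element of $\mathcal V_j$ is the sum, over all $j$-subsets of the samples, of a symmetric kernel that has mean zero in each argument. We use three facts.
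\begin{itemize}
\item $\dim\mathcal V_j\le\binom{j+d_0-1}j\le2^{j+d_0}$.
\item Elements of $\mathcal V_j$ are polynomials in $\xi$ of degree at most $j$. Indeed, the number of $j$-subsets of a given type is a product of binomial coefficients in the counts.
\item For $F\in\mathcal V_j$, conditioning on $S$ keeps only the subsets contained in $S$. The summands are orthogonal, so $\|\E_0[F\mid S]\|^2=\binom nj\binom{16n}j^{-1}\|F\|^2\le16^{-j}\|F\|^2$.
\end{itemize}
We have $\E_0[F\mid S]=\int F(\xi)G(\xi,S)\,\mathsf m(d\xi)$. Expanding $G(\cdot,S)$ in orthonormal bases of the $\mathcal V_j$ shows that its component of order $j$ has squared norm at most $2^{d_0}8^{-j}$ in $L^2(\mathsf m\otimes\PP_0^n)$. Write $G=G'+G''$, where $G'$ contains the orders $j\le k$. As $d_0\le k$,
\[
\|G\|^2\le2^{k+1},\qquad\|G''\|^2\le4^{-k}.
\]
Define
\[
b(\xi)=\frac1{|\Theta|}\sum_\theta\E_{S\sim\PP_0^n}\big|\mathcal L_\theta(\xi)G(\xi,S)-\mathcal L'_\theta(\xi)G'(\xi,S)\big| .
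\]
Since $\mathcal L_\theta G-\mathcal L'_\theta G'=\mathcal L''_\theta G+\mathcal L'_\theta G''$, the bounds \eqref{eq:tail} give
\[
\int b\,d\mathsf m\le5^{-k/2}2^{(k+1)/2}+e^{k/32}2^{-k}\le3(2/3)^k .
\]

There are $D-1$ nonconstant monomials in $\xi$ of degree at most $2k$. By Carath\'eodory's theorem, some probability measure $\mathsf m'$ on at most $D+1$ histograms gives these monomials and $b$ the same integrals as $\mathsf m$ does. In particular, $\mathcal L'_\theta G'(\cdot,S)$ has the same integral under both measures, for all $\theta$ and $S$.

Replacing $\mathsf m$ by $\mathsf m'$ in \eqref{eq:exact} thus gives a positive measure whose $L^1$ distance from $\PP_\theta^n$, averaged over $\theta$, is at most $2\int b\,d\mathsf m$. Normalizing this measure at most doubles the distance, and total variation is half of the $L^1$ distance. The $Q_j$ are the laws $Q_\xi$ at the atoms of $\mathsf m'$.
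\end{proof}

\subsection{Proof of Lemma \ref{lem:weight}}
\begin{proof}
Condition on $f_0$ throughout. We have $\|g_z\|\le G_0:=1+3\kappa$, so $\tr\Gamma\le1+G_0^2$.

\emph{The window $a$.} Its support is the ellipsoid $\{\sqrt{nk}\,\Gamma^{-1/2}v:\|v\|\le1\}$. This ellipsoid lies in the ball of radius $T$, and its volume is
\[
v_dT^d\det(d\Gamma)^{-1/2}\ge v_dT^d(\tr\Gamma)^{-d/2}.
\]
For $v$ uniform in the unit ball, $\E(1-\|v\|^2)^2=\frac8{(d+2)(d+4)}$ and $\E vv^{\rm T}=\frac1{d+2}\mathbf I$. It follows that
\begin{equation}\label{eq:window}
\sup a^2\le\frac{e^{Cd}}{v_dT^d},\qquad\int\|\nabla a\|^2=\frac{(d+4)\tr\Gamma}{2nk}\le Ch^2 .
\end{equation}

\emph{The product $\tilde\Pi$.} For i.i.d.\ bounded $X_j$ and an independent $p\sim\mathrm{Poisson}(\lambda)$, we have $\E\prod_{j\le p}(1+X_j)=e^{\lambda\E X_1}$. So, given $f_1,\omega,\omega'$,
\begin{equation}\label{eq:poisson}
\E\tilde\Pi=e^{\mathrm i\E_z\varphi(z)},\qquad\E|\tilde\Pi|^2=e^{2\E_z\varphi(z)^2/q}.
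\end{equation}

\emph{Part (a).} Condition also on $f_1,\omega,\omega'$. Let $s$ be the larger of $\E_z(\clip\langle\omega,g_z\rangle)^2$ and $\E_z(\clip\langle\omega',g_z\rangle)^2$; by symmetry, assume it is the first. The first term of $\varphi$ is at most $2T\kappa\rho=2\kappa k$ in absolute value. Hence $\E_z\varphi^2\le12\kappa^2k^2+6s$, and
\[
\E|\tilde\Pi|^2\le\exp(Ck+12s/q).
\]
This bound can be large, but then $\omega$ rarely lies in the window. Let $Z_z=(6/q)^2(\clip\langle\omega,g_z\rangle)^2\in[0,1]$. If $a(\omega)\ne0$, then $\sum_{z\in\mathcal B_4}Z_z\le36nk/q\le Ck$. Also $\E e^{-Z_z}\le e^{-\E Z_z/2}=e^{-18s/q^2}$. Markov's inequality gives
\[
\Pr\big(a(\omega)\ne0\big)\le\exp(Ck-18s/q).
\]
The batches $\mathcal B_4$ and $\mathcal B_6$ are independent, so $\E[\one\{a(\omega)\neq0\}|\tilde\Pi|^2]\le e^{Ck}$, whatever the value of $s$. Hadamard's inequality gives $|J|\le\kappa^d$. With \eqref{eq:window} and $\rho T=d\gamma$, we conclude that
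\[
\E[\tilde W^2\mid f_0,f_1]\le e^{Ck}\big(v_d^2(\rho T)^d\big)^2\le e^{Ck}(2\pi e\gamma)^{2d}\le e^{C'k}.
\]

\emph{Part (b).} Let $\zeta(\omega)=\E_z[\langle\omega,g_z\rangle-\clip\langle\omega,g_z\rangle]$. This function is Lipschitz and does not depend on $f_1$. We have
\[
\E_z\varphi(z)=\langle\omega-\omega',\nabla R(f_1)\rangle-\zeta(\omega)+\zeta(\omega').
\]
Define
\[
K_\Gamma(u)=(2\pi)^{-d}\Big|\int a(\omega)\,e^{-\mathrm i\zeta(\omega)}e^{\mathrm i\langle\omega,u\rangle}\,d\omega\Big|^2 .
\]
The columns that define $J$ are independent given $f_1$, so $\E[J\mid f_1]=\det\nabla^2R(f_1)$. Using \eqref{eq:poisson} and integrating over $\omega$ and $\omega'$, we obtain
\[
\E[\tilde W\mid f_0,f_1,\Gamma]=v_d\rho^d\,K_\Gamma(\nabla R(f_1))\,\det\nabla^2R(f_1).
\]
The map $\nabla R$ is a bi-Lipschitz bijection of $\mathbb R^d$. Integrating over $f_1$ and substituting $u=\nabla R(f_1)$ gives the identity in (b), with $K=\E[K_\Gamma\mid f_0]$.

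It remains to bound the moments of $K_\Gamma$. The function $ae^{-\mathrm i\zeta}$ is Lipschitz and compactly supported. Plancherel's theorem gives
\[
\int K_\Gamma=1,\qquad\int uK_\Gamma(u)\,du=\int a^2\nabla\zeta,\qquad\int\|u\|^2K_\Gamma(u)\,du=\int\|\nabla a\|^2+\int a^2\|\nabla\zeta\|^2 .
\]
For almost every $\omega$, $\|\nabla\zeta(\omega)\|\le G_0\Pr_z(|\langle\omega,g_z\rangle|>q/6)$.

Under the density $a^2$ we can write $\omega=\sqrt{nk}\,\Gamma^{-1/2}v$, with $v$ rotation invariant and $\|v\|\le1$. For fixed $z$, $\langle\omega,g_z\rangle$ is then the inner product of $v$ with a vector of norm at most $G_0T$. The spherical cap bound \cite[Lemma 2.2]{ball} states that $\Pr(\langle v,e_1\rangle>t)\le e^{-dt^2/2}$ for $v$ uniform on the unit sphere and $t\ge0$. Therefore, for small $c_0$,
\[
\int a^2\|\nabla\zeta\|\le2G_0\exp\Big(-\frac{q^2}{72\,G_0^2\,nk}\Big)\le\frac{2G_0}{n^2}\le Ch^2 .
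\]
Since $\|\nabla\zeta\|\le G_0$, also $\int a^2\|\nabla\zeta\|^2\le Ch^2$. Together with \eqref{eq:window}, this proves both moment bounds.
\end{proof}

\end{document}
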